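# A square-root law for online FIR identification from noise-free binary observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how fast a finite impulse response filter $\theta$ of length $L\ge3$ can be identified online from the noise-free signs of its output, when the input may be chosen by feedback. The error after $k$ samples is written $2^{-(k-R_k)/(L-1)}$, so that $R_k$ is the number of samples lost with respect to the counting bound. For every scheme and almost every filter whose zeros do not all have the same modulus, we prove that $\limsup R_k/\sqrt k$ is at least an explicit positive constant $C(\theta)$. This covers almost every filter when $L\ge4$. We then construct one scheme, with unbounded real inputs and unlimited computation, that achieves $R_k=O(\sqrt k)$ for almost every filter. For almost every filter whose zeros have exactly two moduli, it attains $C(\theta)$. With three or more moduli, the order $\sqrt k$ is sharp but the best constant remains open.

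*Key words:* System identification; binary signals; input design; lower bounds; zero dynamics.

## 1 Introduction

A single comparator is enough to identify a finite impulse response (FIR) filter up to its gain, which makes binary observations attractive for self-test. Jafari et al. (2012) proposed a recursive method for this task, called LIMBO, and analysed its convergence for mixing inputs without noise. They left the convergence rate and the optimal input as open questions. We study how far any choice of input and estimator can go in their setting.

Much is known when the regressors can be chosen freely. Dasgupta et al. (2009) obtained an error that decays exponentially in the number of labels, using selective sampling and the same reflection update as unrelaxed LIMBO. They also noted the counting bound: $k$ signs distinguish at most $2^k$ regions of the unit sphere, so the typical error is at least of order $2^{-k/(L-1)}$. Chen et al. (2017) reach accuracy $\varepsilon$ with $O(L\log(1/\varepsilon))$ synthesized queries. Baraniuk et al. (2017) obtain exponential decay with adaptive thresholds. These results determine the exponent up to a multiplicative factor.

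For FIR systems, worst-case identification with binary sensors goes back to Wang et al. (2003). The closest work on input design is that of Casini et al. (2011, 2012). They solve optimal design problems for a scalar gain and derive suboptimal inputs for longer filters by treating the coefficients separately. Recent efficiency results such as (Liu et al., 2026) concern noisy data, where the benchmark is the Cramér–Rao bound.

The present work differs from these in that it gives a lower bound caused by the delay line itself. An output sign is informative only if the output is almost zero. While this lasts, the input follows the zero dynamics of the filter and drifts towards the zero of largest modulus. To return to the other zeros, one must spend a sample whose sign is known in advance. Frequent returns waste samples, and rare returns leave some zeros poorly known.

We show that this conflict costs of order $\sqrt k$ samples for almost every filter whose zeros have at least two moduli. With unrestricted real inputs, we find the exact constant for almost every filter with two moduli. Near the test system of (Jafari et al., 2012), it equals $4/3$. With free regressors, coordinatewise bisection loses only a bounded number of samples. To our knowledge, this is the first lower bound that separates the two settings.

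Several of our tools are classical. We use the Dikin ellipsoid (Nesterov & Nemirovskii, 1994), its determinant as a substitute for volume (Vaidya, 1996), and volume-halving queries (Dasgupta, 2004). The drift towards the dominant zero is the principle of Bernoulli's root-finding method. The final balance between the two costs is that of the economic lot size formula (Harris, 1913).

Section 2 sets up the problem. Section 3 proves the lower bound, and section 4 constructs and analyses the input design. Section 5 evaluates the constants on examples, and section 6 concludes.

## 2 Notations and framework

Let $\theta\in\mathbb R^L$ be a unit vector and let $d=L-1$. The regressor, the output and the observation are

$$\phi_k=[u_k,\dots,u_{k-d}]^\top,\qquad y_k=\theta^\top\phi_k,\qquad s_k=\operatorname{sign}(y_k),\tag{1}$$

with $\operatorname{sign}(0)=1$. Logarithms are in base 2.

**Assumption 1** *The length $L\ge3$ is known and there is no noise.*

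**Assumption 2** *The initial inputs $u_0,\dots,u_{1-d}$ are fixed. For $k\geq1$, the real input $u_k$ is a function of $s_1,\dots,s_{k-1}$, and the unit vector $\hat\theta_k$ is a function of $s_1,\dots,s_k$.*

Such a family of functions is called a *scheme*. Its *lag* is

$$R_k=k+d\log\|\hat\theta_k-\theta\|.\tag{2}$$

**Remark 1** *By Fubini's theorem, our lower bound extends almost surely to randomized schemes. It therefore covers LIMBO with any relaxation coefficient and any random or feedback input. A null set of filters must be excluded, since a constant estimator is exact for one filter.*

We fix the sign of $\theta_1\neq0$ and use the coordinates $p=[\theta_2,\dots,\theta_L]^\top/\theta_1$. The map $p\mapsto\theta$ is a diffeomorphism onto an open hemisphere. From now on $y_k$ is divided by $\theta_1$, so that

$$y_k=u_k+p^\top\psi_k,\qquad \psi_k=[u_{k-1},\dots,u_{k-d}]^\top.$$

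Let $z_1,\dots,z_d$ be the zeros of $P(z)=z^d+p_1z^{d-1}+\dots+p_d$. We call $p$ *generic* if these are simple and nonzero, and if only conjugate zeros share a modulus. Generic points form an open set of full measure.

Let $z_-$ and $z_+$ be zeros of smallest and largest modulus, with nonnegative imaginary parts. Let $m$ and $n$, each equal to 1 or 2, count the zeros of modulus $|z_-|$ and $|z_+|$ respectively. Define

$$\gamma=\log\Big|\frac{z_+}{z_-}\Big|,\qquad \Gamma=\sum_i\log\Big|\frac{z_i}{z_-}\Big|,\qquad \beta=\min\Big\{\gamma,\frac1n\Big\},\tag{3}$$

$$\eta=\frac{mn\beta}{d(1+m\beta)},\qquad C(\theta)=\sqrt{8\eta}.\tag{4}$$

Let $Q$ be the invertible matrix whose $i$th row lists the coefficients of $P(z)/(z-z_i)$, leading coefficient first. The modal coordinates $c(k)=Q\psi_k$ satisfy

$$c_i(k+1)=z_ic_i(k)+y_k.\tag{5}$$

We restrict $p$ to a cube $K_0$. This is harmless for almost-everywhere statements, because countably many cubes cover $\mathbb R^d$. The *cell* $K_k$ is the closure of the set of points of $K_0$ that produce the same first $k$ signs as $p$. It is convex. For almost every $p$, all cells have positive volume and $y_k\ne0$ whenever $\psi_k\neq0$.

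Sample $k$ is *active* if $\psi_k\neq0$ and the hyperplane $\{q:u_k+q^\top\psi_k=0\}$ meets the interior of $K_{k-1}$. Otherwise it is *idle*. Let $W_k$ be the number of idle samples up to time $k$. Constants in $O(\cdot)$ may depend on $p$, $K_0$ and the scheme, but not on time indices.

## 3 Lower bound on the lag

### 3.1 Basic estimates

Put $v_k=c(k)/y_k$, with $v_k=0$ if $\psi_k=0$, and define

$$J_k=I+\sum_{j\le k}v_jv_j^*,\qquad |\xi|_k=(\xi^*J_k^{-1}\xi)^{1/2}.$$

We often use the matrix inequality $\xi\xi^*\preceq|\xi|_k^2J_k$. Set

$$B_k=\tfrac12\log\det J_k,\qquad \rho_k=\tfrac12\log\lambda_{\min}(J_k),\qquad D_k=B_k-d\rho_k .$$

These numbers are nonnegative, and $\frac12\log\lambda_{\max}(J_k)\le\rho_k+D_k\le B_k$. The next lemma shows that $B_k$ counts the bits acquired, while $D_k$ measures how unevenly they are spread.

**Lemma 1** *For every scheme, almost every $p$ and all large $k$:*

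*(a) $B_k=-\log\operatorname{vol}K_k+O(\log k)$ and $\rho_k=-\log\operatorname{diam}K_k+O(\log k)$.*

*(b) If sample $k$ is active, then $|y_k|\le k^3|c(k)|_{k-1}$.*

*(c) $B_k-B_l\le k-l-(W_k-W_l)+O(\log k)$ for all $0\le l<k$.*

*(d) $R_k\ge k-d\rho_k-O(\log k)$. Equality holds up to $O(\log k)$ if $\hat\theta_k$ corresponds to a point of $K_k$.*

**PROOF.** Draw $p$ uniformly from $K_0$. Given the first $k$ signs, $p$ is uniform on $K=K_k$.

Let $\bar p$ be the centroid of $K$. The Minkowski–Radon inequality states that $\bar p-K\subset d(K-\bar p)$ (Bonnesen & Fenchel, 1934). Hence $K-K\subset(d+1)(K-\bar p)$. With probability at least $1-dk^{-2}$ we have $p-\bar p\in(1-k^{-2})(K-\bar p)$, and then

$$p+\frac{K-K}{(d+1)k^2}\subset K.\tag{6}$$

By the Borel–Cantelli lemma, (6) holds almost surely for all large $k$.

Consider the real positive definite matrix

$$G_k=Q^{-1}J_k(Q^*)^{-1}=(Q^*Q)^{-1}+\sum_{j\le k,\ \psi_j\ne0}\psi_j\psi_j^\top/y_j^2$$

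and the ellipsoid $\mathcal E_k=\{\xi:\xi^\top G_k\xi\le1\}$. If $p\pm\xi\in K$, then $|\xi^\top\psi_j|\le|y_j|$ for all $j\le k$, so $\xi^\top G_k\xi\le k+O(1)$. Conversely, adding to $p$ a vector of a small fixed multiple of $\mathcal E_k$ changes no sign and does not leave $K_0$. Together with (6), this gives, for some $\delta>0$ independent of $k$,

$$p+\delta\mathcal E_k\subset K_k\subset p+k^3\mathcal E_k.$$

This proves (a). For an active sample, $y_k=(p-q)^\top\psi_k$ with $q\in K_{k-1}$. Since $\psi_k^\top G_{k-1}^{-1}\psi_k=|c(k)|_{k-1}^2$, (b) follows.

For (c), condition on $K_l$. Its subcells of positive volume at time $k$ are the leaves of a tree that branches only at active samples. If $A$ is the number of active samples leading to a leaf, the numbers $2^{-A}$ sum to 1. Thus $\operatorname{vol}K_k/\operatorname{vol}K_l<k^{-3}2^{-A}$ has probability at most $k^{-3}$. Sum over $l<k$, and apply the Borel–Cantelli lemma and (a).

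For (d), project $K_k$ onto one of its diameters. The marginal density is at most $d/\operatorname{diam}K_k$, because $K_k$ contains the cones joining any perpendicular section to the two endpoints. Any estimate of $p$ therefore lies within $k^{-2}\operatorname{diam}K_k$ of $p$ with probability at most $2dk^{-2}$. The Borel–Cantelli lemma and (a) give the inequality. The equality case follows from (a). ∎

Two consequences will be used repeatedly. Part (c) with $l=0$, together with (d), gives

$$W_k+D_k-O(\log k)\le k-d\rho_k\le R_k+O(\log k).\tag{7}$$

Part (c) with $l=k-1$ gives $1+|v_k|_{k-1}^2=\det J_k/\det J_{k-1}\le k^{O(1)}$, so

$$v_kv_k^*\preceq k^{O(1)}J_{k-1}.\tag{8}$$

### 3.2 Modal approach

We measure the information acquired on the zero $z_i$ by the nondecreasing sequence

$$x_i(k)=\log\max\{1,\ |v_{1,i}|,\dots,|v_{k,i}|\}=\tfrac12\log(J_k)_{ii}+O(\log k).$$

Conjugate zeros have the same $x_i$. By (8), one sample increases $x_i$ by $O(\log k)$. Moreover,

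$$\rho_k-O(\log k)\le x_i(k)\le\rho_k+D_k.\tag{9}$$

If $x_i$ increases at time $k$, then $x_i(k)=\log|c_i(k)/y_k|$. Therefore, for every $i'$,

$$x_i(k)>x_i(k-1)\ \Longrightarrow\ x_i(k)-x_{i'}(k)\le\log|c_i(k)/c_{i'}(k)|.\tag{10}$$

Applying this at the last increase of $x_i$ in $(l,k]$, if there is one, gives

$$x_i(k)-x_{i'}(k)\le\max\Big\{x_i(l)-x_{i'}(l),\ \max_{l<j\le k}\log|c_i(j)/c_{i'}(j)|\Big\}.\tag{11}$$

Let $F_k\ge0$ be the least number such that $\operatorname{diag}J_k\preceq4^{F_k}J_k$. Put $\Delta_k=\sum_i\big(x_i(k)-\min_{i'}x_{i'}(k)\big)$. Since $J_k\preceq d\operatorname{diag}J_k$, comparing determinants and smallest eigenvalues gives

$$\sum_ix_i(k)=B_k+O(F_k+\log k),\qquad \Delta_k=D_k+O(F_k+\log k).\tag{12}$$

The $x_i$ thus describe the cell whenever $F_k$ is small. We now show that the zero dynamics keep $F_k$ small unless idle samples are frequent.

**Lemma 2** *For almost every $p$, all large $M$ and all integers $0\le t_1<\dots<t_d<M$, we have $|\det(z_i^{t_j})|\ge2^{-M^2}$.*

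**PROOF.** Let $f$ be a nonzero integer polynomial of degree at most $N$, and let $0<\epsilon<1$. In a fixed cube, the set $\{|f|<\epsilon^N\}$ has measure $O(N\epsilon)$. To see this, let $gp_d^r$ be the leading term of $f$ in its last variable. Wherever $|g|\ge\epsilon^{N-r}$, the inequality $|f|<\epsilon^N$ forces $p_d$ to lie within $\epsilon$ of one of $r$ roots. The set $\{|g|<\epsilon^{N-r}\}$ is handled by induction on the number of variables.

The squared determinant is symmetric in the zeros and has degree at most $2M$ in each. It is therefore a nonzero integer polynomial in $p$ of degree at most $2M$. Take $N=2M$ and $\epsilon=2^{-M}$. The union of the exceptional sets over all tuples has measure $O(M^{d+1}2^{-M})$, which is summable in $M$. ∎

**Lemma 3** *For every scheme, almost every $p$, all large $k$ and all $l<k$ with $\rho_l\ge\log^5k$,*

$$F_k\le\max\{0,\rho_l+D_l-\rho_k\}+O\Big(\frac{k-l}{\log k}+(W_k-W_l)\log k+\log^4k\Big).$$

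**PROOF.** Let $M=\lceil\log^2k\rceil$. Split the active samples of $(l,k]$ into at most $(k-l)/M+W_k-W_l+1$ blocks, each made of at most $M$ consecutive times. We claim that all but at most $d-1$ samples $j$ of each block satisfy

$$\operatorname{diag}(v_jv_j^*)\preceq2^{O(M^2)}J_k.\tag{13}$$

Consider a block starting at $j_0$. Write $\|\cdot\|_*=|\cdot|_{j_0-1}$ and let $e_i$ be the standard basis vectors. For $j_0+t$ in the block, set

$$\sigma_t=\max_i\|c_i(j_0+t)e_i\|_*>0.$$

We have $\|e_i\|_*\le2^{-\rho_l}$, and Lemma 1(b) gives $|y_{j_0+t}|\le dk^3\sigma_t$. By (5), $\sigma_{t+1}\le(|z_+|+1)\sigma_t$, so $\sigma_t\le2^{O(M)}\sigma_0$. Using (5) again,

$$\Big\|c(j_0+t)-\sum_iz_i^tc_i(j_0)e_i\Big\|_*\le2^{O(M)-\rho_l}\sigma_0\le2^{-2M^2}\sigma_0.\tag{14}$$

Suppose that $\|c(j_0+t)\|_*\le2^{-2M^2}\sigma_0$ for $d$ different values of $t$. By (14), Cramer's rule and Lemma 2, every vector $c_i(j_0)e_i$ would have norm at most $2^{-M^2+O(M)}\sigma_0$. This contradicts the definition of $\sigma_0$.

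Hence $\|c(j)\|_*>2^{-2M^2}\sigma_0$ for all but at most $d-1$ samples of the block. On the other hand, Lemma 1(c) gives

$$\|v_j\|_*^2\le\det J_j/\det J_{j_0-1}\le2^{O(M)}.$$

For those samples we obtain $|y_j|\ge2^{-O(M^2)}\sigma_0$. Thus $\|v_{j,i}e_i\|_*\le2^{O(M^2)}$ for every $i$, which implies (13).

Let $J'$ be the sum of $J_l$ and of the terms $v_jv_j^*$ for which (13) was obtained. Since $\operatorname{diag}J_l\preceq4^{\rho_l+D_l}I$,

$$\operatorname{diag}J'\preceq\big(4^{\rho_l+D_l-\rho_k}+2^{O(M^2)}\big)J_k.$$

There remain $E=O((k-l)/M+W_k-W_l+1)$ terms. Add them to $J'$ in chronological order. When term $j$ is added, the current matrix dominates $J_{j-1}$, so by (8) it grows by a factor of at most $k^{O(1)}$. Thus $J_k\preceq k^{O(E)}J'$. Taking diagonals completes the proof. ∎

### 3.3 The square-root bound

**Theorem 4** *Under assumptions 1 and 2, fix any scheme. For almost every $\theta$ with $\gamma>0$ and every $C<C(\theta)$, the set of times at which $R_k>C\sqrt k$ has positive upper density. In particular,*

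$$\limsup_{k\to\infty}\frac{R_k}{\sqrt k}\ge C(\theta)>0.$$

**PROOF.** Fix a generic $p$ for which the lemmas hold. Suppose that $0<C<C'<C(\theta)$ and that $R_k>C\sqrt k$ only on a set of density zero. Since $W_k$ is nondecreasing, (7) gives $W_k\le(C+o(1))\sqrt k$. Put

$$w=\liminf W_k/\sqrt k,\qquad a=C'-w>0.$$

*Discarding exceptional times.* Call $k$ *late* if $k-d\rho_k>C'\sqrt k$. The sequence $k-d\rho_k$ increases by at most 1 per sample. By (7), a large late time $k$ therefore has $R_j>C\sqrt j$ for all $j\in[k-\frac12(C'-C)\sqrt k,\ k]$. At times that are not late, (7) gives

$$D_k\le(a+o(1))\sqrt k,\qquad \rho_k=k/d+O(\sqrt k).\tag{15}$$

Fix $0<\delta<1$, let $N\to\infty$, and set $N'=\lfloor(1+\delta)N\rfloor$. Cut the time axis into pieces of length $H=\lceil h\sqrt N\rceil$, where $h$ is a large constant. Call a piece contained in $(N,N']$ *good* if it and its predecessor together contain no late time and at most $N^{1/4}$ idle samples. By the density assumption and the bound on $W_k$, all but $o(\sqrt N)$ of the pieces in $(N,N']$ are good.

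For $h$ large enough and $k$ in a good piece, (15) gives $\rho_{k-H}+D_{k-H}\le\rho_k$. Lemma 3 with $l=k-H$ then gives $F_k=o(\sqrt N)$. Put $X=x_+-x_-$, and note that $-\Delta_k/m\le X(k)\le\Delta_k/n$. By (9), (12) and (15), uniformly on good pieces,

$$x_i(k)=\frac kd+O(\sqrt N),\qquad -\frac{a+o(1)}m\le\frac{X(k)}{\sqrt{N'}}\le\frac{a+o(1)}n.\tag{16}$$

A *run* is a maximal interval of active samples in the union of the good pieces. This union consists of $o(\sqrt N)$ intervals, of total length $\delta N-o(N)$. There are therefore at most $W_{N'}-W_N+o(\sqrt N)$ runs. Idle samples contribute only $O(\sqrt N\log N)$ to each $x_i$. By (16), each $x_i$ thus increases by $\delta N/d+o(N)$ over all runs together.

*Gain in one run.* Let $g_\pm$ be the increase of $x_\pm$ in a run, and let $\kappa=(1-n\beta)/(1+m\beta)\ge0$. We claim that

$$g_-\le\kappa g_++\Big(\frac1m+\frac1n\Big)a\sqrt{N'}+o(\sqrt N).\tag{17}$$

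Let $t_1$ be the first time of the run at which $x_+$ increases, or its last time if there is none. Up to and including $t_1$, the sequence $x_+$ gains $O(\log N)$. By (16), the gain of $x_-$ over this part is bounded by the last two terms of (17).

Suppose that $x_-$ increases later in the run, and let $t_2>t_1$ be the last time at which it does. By (10) and (16), $\|c(t_1)\|\le2^{O(\sqrt N)}|c_+(t_1)|$. Throughout the run, Lemma 1(b) gives $|y_j|\le2^{-N/(2d)}\|c(j)\|$. Hence (5) yields $\|c(j)\|\le2|z_+|^{j-t_1}\|c(t_1)\|$ for $t_1\le j\le t_2$, and then

$$c_\pm(t_2)=z_\pm^{t_2-t_1}c_\pm(t_1)+O\big(2^{-N/(3d)}|z_+|^{t_2-t_1}|c_+(t_1)|\big).$$

Applying (10) at $t_2$ and at $t_1$, we get

$$2^{-X(t_2)}\le\Big|\frac{c_-(t_2)}{c_+(t_2)}\Big|\le2^{1-X(t_1)-\gamma(t_2-t_1)}+O(2^{-N/(3d)}).$$

The last term is negligible because $X(t_2)=O(\sqrt N)$. The increases $g'_\pm$ of $x_\pm$ on $(t_1,t_2]$ therefore satisfy

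$$g'_+-g'_-\ge\gamma(t_2-t_1)-O(1).$$

By (12) and Lemma 1(c), $t_2-t_1\ge mg'_-+ng'_+-o(\sqrt N)$. Since $\gamma\ge\beta$, it follows that $g'_-\le\kappa g'_++o(\sqrt N)$. This proves (17).

*Summation.* Add (17) over all runs. Since $1-\kappa=(m+n)\beta/(1+m\beta)$, we obtain

$$W_{N'}-W_N\ge\Big(\frac{\eta\delta}{a\sqrt{1+\delta}}-o(1)\Big)\sqrt N.$$

Consecutive values of $N'$ differ by at most 2, so taking lower limits gives

$$w\sqrt{1+\delta}\ge w+\frac{\eta\delta}{a\sqrt{1+\delta}}.$$

Letting $\delta\to0$ gives $aw\ge2\eta$. Then $C'^2=(a+w)^2\ge8\eta=C(\theta)^2$, a contradiction. ∎

## 4 Input design and its convergence

### 4.1 The scheme

Any regressor can be produced with $L$ samples. For almost every $\theta$, we can thus find the sign of $\theta_1$ and a cube $K_0$ containing $p$ in finite time. We then restart the clock, which changes the lag by a constant. The estimate is always the unit vector corresponding to the centroid of the current cell.

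A *bisection* at time $j$ is the choice of $u_j$ for which the hyperplane $\{q:u_j+q^\top\psi_j=0\}$ halves the volume of $K_{j-1}$. If $\psi_j=0$, we take $u_j=1$ instead.

The scheme works in *cycles*. In a cycle that starts at time $k$, the zeros, the modal coordinates and all parameters are computed with the centroid $\bar p$ of $K_{k-1}$ in place of $p$. Each type of cycle requires the state $\psi_k$ to be *ready*, as specified below.

**One modulus.** The state is ready if $\psi_k\ne0$. The cycle is a single bisection.

**Three or more moduli.** The state is ready if $\psi_k\neq0$. Let $\tau=\sqrt{2/\Gamma}$ and $T=\lceil\tau\sqrt k\rceil$. The cycle consists of one *kick* $u_k=k\|\psi_k\|$, followed by $T-1$ bisections.

**Two moduli.** Here $d=m+n$. Put

$$a=\sqrt{2\eta},\qquad \tau=\frac2a=\frac{ad}n+\frac{ad}{mn\beta},\qquad b=\frac am+\frac{\gamma ad}n,\tag{18}$$

and note that $\gamma\tau-b\ge a/n>0$. Let $\epsilon_k=2^{-b\sqrt k}$ and $\zeta=z_+c_+(k)$. The state is ready if $\zeta\ne0$, $|c_-(k)|\le|\zeta|/k$ and, when $n=2$,

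$$\epsilon_k/2\le|\operatorname{Im}\zeta|/|\zeta|\le2\epsilon_k.$$

The cycle consists of one kick $u_k=Y-\bar p^\top\psi_k$, followed by $T-1$ bisections, where $Y$ and $T$ are chosen as follows.

- If $n=1$, take $T=\lceil\tau\sqrt k\rceil$ and $Y=-(1-\epsilon_k)\zeta$.
- If $n=2$, let $\omega=\arg z_+$. Choose $T\in\{\lceil\tau\sqrt k\rceil,\lceil\tau\sqrt k\rceil+1\}$ such that $|\sin T\omega|\ge|\sin\omega|/2$, which is possible by the subtraction formula for the sine. Take $\alpha=\epsilon_{k+T}-T\omega$ and $Y=-\operatorname{Re}\zeta+\operatorname{Im}\zeta\cot\alpha$, with $Y=0$ if this is undefined.

**Remark 2** *A real kick cannot cancel an arbitrary complex mode. When $n=2$, each kick leaves a small residue whose phase is chosen to make $\zeta$ almost real at the next kick. This is why one kick per cycle is enough.*

A cycle starts at time $k$ only if $\bar p$ is generic, the state is ready, and

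$$\operatorname{diam}K_{k-1}\le2^{-k^{3/4}}.\tag{19}$$

Otherwise, and also at the very beginning, the scheme runs a *recovery phase*. It bisects the coordinates of a box containing the cell in turn, using $L$ samples per comparison. This halves the box diameter every $dL$ samples. It stops at a time $k_1$ with $\operatorname{diam}K_{k_1}\le2^{-k_1^{7/8}}$. It then spends $d$ samples loading a nonzero state for the next time $k$. If the centroid is generic with two moduli, this state has $c_-=0$, with $\zeta=1$ when $n=1$ and $\zeta=e^{\mathrm i\epsilon_k}$ when $n=2$.

### 4.2 Convergence analysis

**Theorem 5** *Under assumptions 1 and 2, the scheme above, whose inputs are unrestricted real numbers, satisfies the following for almost every $\theta$.*

*(i) If the zeros have one modulus, then $R_k=O(\log^4k)$.*

*(ii) If they have exactly two moduli, then $\limsup R_k/\sqrt k=C(\theta)$.*

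*(iii) If they have three or more moduli, then $C(\theta)\le\limsup R_k/\sqrt k\le\sqrt{8\Gamma}$.*

**PROOF.** Fix a generic $p$ for which the results of section 3 hold. By construction the cells shrink to $p$. Near $p$, the number of moduli and the integers $m,n$ are constant, and the zeros and the parameters $\gamma,\tau,b$ are Lipschitz functions.

*Step 1: one cycle.* Consider a cycle with a kick, starting at a large time $k$. We first describe the ideal trajectory, in which the parameter is $\bar p$ and all outputs after the kick are zero.

With three or more moduli, $c_i(k+1)\sim k\|\psi_k\|$ for every $i$. With two moduli, $|c_-(k+1)|\sim|\zeta|$, while $c_+(k+1)$ equals $\epsilon_k\zeta$ if $n=1$ and $e^{\mathrm i\alpha}\operatorname{Im}\zeta/\sin\alpha$ if $n=2$. For $k<j\le k+T$, we thus have in the first case

$$\log|c_i(j)/c_{i'}(j)|=(j-k)\log|z_i/z_{i'}|+O(1),\tag{20}$$

and in the second case

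$$r(j):=\log|c_+(j)/c_-(j)|=-b\sqrt k+\gamma(j-k)+O(1).\tag{21}$$

The ideal final state is ready. Indeed, in the second case $r(k+T)\ge(a/n)\sqrt k-O(1)$, and for $n=2$ the new $\zeta$ has argument $\epsilon_{k+T}$ modulo $\pi$.

By (19), the actual bisections satisfy $|u_j+\bar p^\top\psi_j|\le2^{-k^{3/4}}\|\psi_j\|$. The actual and ideal states therefore differ by at most $2^{O(\sqrt k)-k^{3/4}}\|\psi_k\|$. The same bound holds for the modal coordinates, computed at any point of $K_{k-1}$. The ideal values of $|c_i(j)|$, and of the final $|\operatorname{Im}\zeta|$ when $n=2$, are at least $2^{-O(\sqrt k)}\|\psi_k\|$. They change only by factors $1+o(1)$.

Thus (20) and (21) hold for the true system in their respective cases, and the actual final state is ready. The same comparison shows that a one-modulus cycle or a recovery phase, at a large time, leaves a ready state. Eventually, only a failure of (19) can trigger a recovery.

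*Step 2: recoveries stop.* Let $k$ be large and $l=\lceil2k^{6/7}\rceil$. Suppose that samples $l,\dots,k$ all belong to cycles. All but $O(\sqrt k)$ of them are bisections, so $W_k-W_l=O(\sqrt k)$ and, by Lemma 1, $B_k=k-o(k)$.

By (19), $\rho_l\ge\log^5k$. Also $x_i(l)\le\rho_l+D_l\le B_l=O(l)$. Lemma 3 gives $F_k=o(k)$, while (11), (20) and (21) give $\Delta_k=o(k)$. With one modulus, $\Delta_k=0$. By (12),

$$D_k=o(k),\qquad \rho_k=k/d+o(k).\tag{22}$$

Suppose that there are infinitely many recoveries. Let one begin at a large time $k+1$, and let $k_1$ be the stopping time in the preceding one. The failure of (19) gives $k_1^{7/8}<(k+1)^{3/4}$, so $k_1+d<l$ and (22) applies. But then (19) holds at time $k+1$, a contradiction. There are therefore finitely many recoveries, and (22) holds as $k\to\infty$.

*Step 3: reduction to $\Delta_k$.* Let $D_k^*=\max_{j\le k}D_j=o(k)$, and now take $l=k-\lceil4dD_k^*+\log^2k\rceil$. The interval $(l,k]$ contains $O(1+(k-l)/\sqrt k)$ kicks, and its other samples halve the volume. Hence $B_k-B_l\ge(k-l)/2$ for large $k$, and

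$$d\rho_k=B_k-D_k\ge B_l+(2d-1)D_k^*\ge d(\rho_l+D_l).$$

Lemma 3 gives

$$F_k=O(D_k^*/\log k+\log^4k).\tag{23}$$

By (12), $D_k\le\Delta_k+\frac12D_k^*+O(\log^4k)$ for large $k$. Taking maxima,

$$D_k^*\le2\max_{j\le k}\Delta_j+O(\log^4k).$$

Recall from Lemma 1(d) that $R_k=k-B_k+D_k+O(\log k)$. With one modulus, there are eventually no kicks and $\Delta_k=0$. This proves (i).

In the other cases, (11), (20) and (21) give $\Delta_k=O(\sqrt k)$, so (23) gives $F_k=o(\sqrt k)$. There are $(2/\tau+o(1))\sqrt k$ kicks up to time $k$. Therefore

$$R_k\le(2/\tau)\sqrt k+\Delta_k+o(\sqrt k).\tag{24}$$

With three or more moduli, (11) and (20) give

$$x_i(k)-\min_{i'}x_{i'}(k)\le\tau\sqrt k\,\log|z_i/z_-|+O(1).$$

Thus $\Delta_k\le\Gamma\tau\sqrt k+O(1)$. Since $2/\tau+\Gamma\tau=\sqrt{8\Gamma}$, (iii) follows from (24) and Theorem 4.

*Step 4: two moduli.* Here $\Delta_k=\max\{nX(k),-mX(k)\}$, with $X=x_+-x_-$. Consider a cycle starting at a large time $k$, and write $\approx$ for equality up to $o(\sqrt k)$, uniformly over the cycle.

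By (12) and Lemma 1, $mx_-(j)+nx_+(j)-j$ is constant up to $o(\sqrt k)$. By (10), $x_+$ cannot increase when $X>r$, and $x_-$ cannot increase when $X<r$. Up to $o(\sqrt k)$, the sequence $X$ therefore has slope $-1/m$ on any interval where $X>r$, and slope $1/n$ on any interval where $X<r$. Its single steps are $O(\log k)$.

Write $X(k)=\sigma\sqrt k$. By (11) and (21), applied to the earlier cycles,

$$-b-o(1)\le\sigma\le\gamma\tau-b+o(1).$$

Let $j_0$ be the first time after $k$ with $X\le r$. The slopes above give

$$j_0-k\approx t_0\sqrt k,\qquad t_0=\frac{\sigma+b}{\gamma+1/m}<\tau,\qquad X(j_0)\approx r(j_0).$$

For the rest of the cycle, we claim that

$$X(j)\approx r(j_0)+\beta(j-j_0).\tag{25}$$

First, $X\le r+o(\sqrt k)$, because $X-r$ has negative slope wherever it is positive. Also $X(j)-X(j_0)\le(j-j_0)/n+o(\sqrt k)$. These two bounds give the upper estimate in (25). For the lower estimate, let $j_1$ be the last time in $[j_0,j]$ with $X\ge r$, or $j_0$ if there is none. Then $X(j)\approx r(j_1)+(j-j_1)/n$, and both $\gamma$ and $1/n$ are at least $\beta$. This proves (25).

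The next cycle consequently starts with

$$\sigma'=-b+\gamma t_0+\beta(\tau-t_0)+o(1).$$

Up to the $o(1)$ term, this is an affine function of $\sigma$ with slope $(\gamma-\beta)/(\gamma+1/m)\in[0,1)$. By (18), its fixed point is $\sigma=a/n$, for which $t_0=ad/n$ and $-b+\gamma t_0=-a/m$.

Hence $\sigma\to a/n$. In each cycle, $X/\sqrt k$ falls from $a/n$ to $-a/m$ and returns to $a/n$, up to $o(1)$. It follows that $\Delta_k\le(a+o(1))\sqrt k$. By (24),

$$\limsup R_k/\sqrt k\le2/\tau+a=2a=C(\theta).$$

Theorem 4 gives the reverse inequality, which proves (ii). ∎

## 5 Numerical examples

In this section, we evaluate the best achievable value of $\limsup R_k/\sqrt k$. The values follow from Theorems 4 and 5 and hold for almost every filter in each class. No simulation is involved.

For $L=3$, the constant is known in all cases. Complex zeros allow a polylogarithmic lag. For real zeros, the best constant is $2\sqrt{\beta/(1+\beta)}$ with $\beta=\min\{\gamma,1\}$. It increases with the ratio of the moduli until this ratio reaches 2, and then stays equal to $\sqrt2$.

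The test system of (Jafari et al., 2012), taken from (Wigren, 1998), is proportional to $[1,\,-0.7,\,4,\,-2.8]$. Its polynomial is $(z-0.7)(z^2+4)$. In a neighbourhood of this system, $m=1$, $n=2$ and $\beta=1/2$, so $C(\theta)=4/3$. For almost every filter in that neighbourhood, the scheme of section 4 achieves

$$\|\hat\theta_k-\theta\|\le2^{-k/3+(4/9+o(1))\sqrt k}.$$

No scheme can replace $4/9$ by a smaller number on a subset of positive measure.

| $L$ | Zeros | Best constant |
|---|---|---|
| 3 | one conjugate pair | $0$ |
| 3 | real, ratio of moduli at least 2 | $\sqrt2$ |
| 4 | one real zero and one pair, ratio of moduli at least 2 | $4/3$ |
| 5 | two pairs, ratio of moduli at least $\sqrt2$ | $\sqrt2$ |

With three or more moduli, the two constants in Theorem 5(iii) differ. If $\gamma\le1$, then $\eta\ge\gamma/(2d)$ and $\Gamma\le(d-1)\gamma$, so their ratio is at most $\sqrt{2d(d-1)}$.

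## 6 Conclusion

We determined how much feedback input design can accelerate online identification from noise-free signs. With unrestricted real inputs, the counting exponent $1/(L-1)$ is attained for almost every filter. For almost every filter of length at least 4, the delay line nevertheless forces a loss of order $\sqrt k$ samples on a set of times of positive upper density. The constant is exact when the zeros have two moduli.

The lower bound applies to LIMBO and to every variant of it. The matching scheme needs exact volume computations and inputs of unbounded amplitude, so it serves as a benchmark for practical self-test methods. The exact constant for three or more moduli, the loss at a single prescribed stopping time, and the best rate under a storage constraint remain open.
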